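# Arbitrary regularization paths for learning a Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how the optimal kernel in least squares regularization depends on the regularization parameter $\mu$. The kernel is learned among mixtures of Gaussians on the real line whose scales fill a compact interval. Micchelli and Pontil asked whether the number of kernels in an optimal mixture decreases with $\mu$. We determine everything that this number can do on a compact interval of positive values of $\mu$. A positive integer valued function is the least number of kernels in an optimal mixture, for some data, if and only if it is lower semi-continuous and has finitely many discontinuities. The data can be chosen to make the optimal kernel unique, and their size is at most quadratic in the initial value of the function plus the sum of its upward jumps. We also show that every continuous curve of mixing measures on such an interval is a uniform limit of curves of optimal ones.

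## 1 Introduction

The subject of this paper is the dependence on $\mu$ of the solution to the variational problem

$$\min\Big\{\sum_{j\in\mathbb N_m}(y_j-f(x_j))^2+\mu\|f\|_K^2\ :\ f\in\mathcal H_K,\ K=\int_\Theta G(\theta)\,dp(\theta),\ p\in\mathcal M(\Theta)\Big\}.\tag{1.1}$$

Here $\mathbb N_m=\{1,\dots,m\}$, $G$ is a continuous family of kernels on a compact set $\Theta$, $\mathcal M(\Theta)$ is the set of probability measures on $\Theta$, and $\mathcal H_K$ is the reproducing kernel Hilbert space of $K$. The problem comes from [1, 15], where Gaussians of variable scale are the principal example.

In [14], Micchelli and Pontil identified (1.1) with a regularization problem in feature space and showed that some optimal $p$ has at most $m+1$ atoms. They closed by asking how the solution evolves with $\mu$. In particular, they asked whether the number of its components decreases, as it does for certain problems treated in [13].

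Much has been learned about such paths for finite dictionaries. A variable may leave the lasso solution and later return [9], and paths for finitely many kernels can be followed numerically [2]. The paths of support vector machines [10] and of the lasso [12] can have exponentially many pieces. In these worst case constructions the feature vectors are designed for the purpose. For continuous dictionaries, the number of atoms is known to be stable for small noise and small $\mu$ under a nondegeneracy condition [8]. None of these results tells us what happens for a prescribed family such as the Gaussians on the line, where only the data are at our disposal and where total positivity might be expected to impose some order.

We show that, on a compact interval of positive values of $\mu$, there is no such order. Compactness forces the number of atoms to be lower semi-continuous, and analyticity forces it to have finitely many jumps. We prove that these are the *only* restrictions: the positions and sizes of all jumps, and the values at the jumps, can be prescribed exactly. The optimal measure itself can be made to follow any continuous curve as closely as we wish. Statements of a similar spirit are known for convergence curves of GMRES [11] and for generalization curves [5]. We know of none for learning the kernel.

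In Section 2, we state the main result, whose proof is deferred to Section 6. In Section 3, we compute the effect of one tight cluster of inputs. This is an instance of the flat limit of smooth kernels [3, 7]. The point for us is that a cluster of $k$ inputs can add to the objective the integral of a polynomial, of either sign, divided by $\mu+k$. In Section 4, we combine clusters of different sizes. Section 5 contains a stability estimate which allows us to count atoms exactly. We conclude with some comments and open questions.

## 2 Main result

We first describe the families of kernels to which our results apply.

### 2.1 Mixtures of dilated kernels

**Definition 2.1.** *A function $\kappa:\mathbb R\to\mathbb R$ is an admissible profile if it is even, real analytic and positive definite, $\kappa(0)=1$, and $u^j\kappa^{(j)}(u)\to0$ as $|u|\to\infty$ for $j=0,1,2$.*

The Gaussian $e^{-u^2}$ and the inverse multiquadrics $(1+u^2)^{-s}$, $s>0$, are admissible. By Bochner's theorem, an admissible profile is the Fourier transform of a probability measure which is not concentrated at the origin. The even moments of this measure are positive, and so

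$$\kappa_j:=\kappa^{(2j)}(0)\ne0,\qquad j\ge0.\tag{2.1}$$

Throughout the paper we fix an admissible profile and two intervals, $\Theta=[a,b]$ with $0<a<b$ and $I=[\mu_0,\mu_1]$ with $0<\mu_0<\mu_1$. We set

$$G(\theta)(x,x')=\kappa(\theta(x-x')),\qquad x,x'\in\mathbb R,\ \theta\in\Theta.$$

We abbreviate $\int\varphi\,dp$ to $p(\varphi)$. We equip $\mathcal M(\Theta)$ with the Kantorovich distance $d(p,q)$, the supremum of $p(\varphi)-q(\varphi)$ over all $1$-Lipschitz functions $\varphi$. This makes $\mathcal M(\Theta)$ a compact metric space. By (2.1), the kernel $\int G(\theta)\,dp(\theta)$ determines the even moments of $p$, and hence $p$ itself.

### 2.2 The path of optimal kernels

By *data* $D$ of size $m$ we mean distinct inputs $x_1,\dots,x_m\in\mathbb R$ and a vector of outputs $y\in\mathbb R^m$. We let $G_{\mathbf x}(\theta)$ be the matrix $(G(\theta)(x_i,x_j):i,j\in\mathbb N_m)$ and put $K_p:=p(G_{\mathbf x})$. For fixed $p$, the minimum over $f$ in (1.1) is

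$$E_D(\mu,p):=\mu\,\big(y,(\mu+K_p)^{-1}y\big).$$

This function is continuous, and it is convex in $p$. We call $p$ *optimal at $\mu$* if it minimizes $E_D(\mu,\cdot)$. We denote by $N_D(\mu)$ the least cardinality of the support of a measure which is optimal at $\mu$.

Suppose that $N:I\to\mathbb N=\{1,2,\dots\}$ is lower semi-continuous and has finitely many discontinuities. We let $V(N)$ be the total number of connected components of the sets $\{\mu\in I:N(\mu)\ge j\}$, $j\in\mathbb N$. Equivalently, $V(N)$ is $N(\mu_0)$ plus the sum of the upward jumps of $N$.

**Theorem 2.1.** *Under the above hypotheses, the following properties of a function $N:I\to\mathbb N$ are equivalent.*

1. *There are data $D$ such that $N_D=N$ on $I$.*
2. *$N$ is lower semi-continuous and has finitely many discontinuities.*
3. *There are data such that, for every $\mu\in I$, the optimal measure is unique and consists of exactly $N(\mu)$ atoms.*

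*If $\kappa$ is the Gaussian, the data in the third statement can be chosen of size at most $C\,V(N)^2$, where $C$ depends only on $\Theta$ and $I$.*

For example, any finite sequence of positive integers occurs as the number of optimal Gaussians on prescribed consecutive open subintervals of $I$. The optimal kernel may also use a thousand Gaussians at every $\mu\in I$ except one, where it uses a single Gaussian.

Our second result concerns the positions and weights of the atoms.

**Theorem 2.2.** *Under the above hypotheses, let $\mu\mapsto\nu_\mu$ be a continuous map from $I$ to $\mathcal M(\Theta)$ and let $\delta>0$. There are data such that, for every $\mu\in I$, the optimal measure $p_\mu$ is unique and $d(p_\mu,\nu_\mu)<\delta$.*

A curve of unique optimal measures has a closed graph, and so is continuous. Theorem 2.2 therefore identifies the uniform closure of the set of these curves.

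## 3 A basic example: one cluster of inputs

We begin with the condition for optimality, see [1, 15]. We define the *potential* of the data $D$ by

$$\psi_D(\mu,p,\theta):=-\mu\,(c,G_{\mathbf x}(\theta)c),\qquad c=(\mu+K_p)^{-1}y.$$

The derivative of $E_D(\mu,\cdot)$ at $p$ in the direction $q-p$ is $\int\psi_D(\mu,p,\cdot)\,d(q-p)$. By convexity, $p$ is optimal at $\mu$ if and only if

$$\int_\Theta\psi_D(\mu,p,\theta)\,d(p-q)(\theta)\le0,\qquad q\in\mathcal M(\Theta).\tag{3.1}$$

In that case every point in the support of $p$ minimizes $\psi_D(\mu,p,\cdot)$. The optimal measures at $\mu$ form a convex set.

Condition (3.1) is unaffected by terms which do not depend on $\theta$. Accordingly, we give $I\times\mathcal M(\Theta)\times\Theta$ the metric $|\mu-\mu'|+d(p,p')+|\theta-\theta'|$, and measure a function $e$ on this space by the seminorm

$$\|e\|:=\sup|\partial_\theta e|+\operatorname{Lip}(\partial_\theta e).$$

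The outputs in our construction will tend to infinity, so we express the potential through quantities which remain bounded. A *Gram triple* $g=(g_0,g_1,g_2)$ consists of $C^2$ functions on $\Theta$ with values in $\mathbb R$, in $\mathbb R^m$ and in the positive semi-definite $m\times m$ matrices, respectively. Its potential is

$$\psi_g:=-\frac1\mu\Big(g_0(\theta)-2(z,g_1(\theta))+(z,g_2(\theta)z)\Big),\qquad z=(\mu+p(g_2))^{-1}p(g_1).\tag{3.2}$$

The triple of the data $D$ is $((y,G_{\mathbf x}y),G_{\mathbf x}y,G_{\mathbf x})$. For this triple we have $z=K_pc$ and $\mu c=y-z$, so that $\psi_g=\psi_D$.

**Lemma 3.1.** *For fixed $m$, if Gram triples $g^i$ converge to $g$ in $C^2(\Theta)$, then $\|\psi_{g^i}-\psi_g\|\to0$.*

**Proof.** The Lipschitz functions on $I\times\mathcal M(\Theta)\times\Theta$ form a Banach algebra. For $\varphi\in C^2(\Theta)$, both $p(\varphi)$ and $\varphi'(\theta)$ belong to it and depend continuously on $\varphi$. The matrix $\mu+p(g_2)$ is invertible over this algebra, because its determinant is at least $\mu_0^m$. The claim follows by differentiating (3.2) in $\theta$, since products and inverses are continuous. ■

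Let $\mathcal E_k$ be the space of even polynomials in $\theta$ of degree less than $k$. Using (2.1), we define a symmetric bilinear operation on even polynomials by

$$[\theta^{2i},\theta^{2j}]:=\frac{\kappa_{i+j}}{\kappa_i\kappa_j}\,\theta^{2i+2j}.$$

Note that $[1,P]=P$. For $P\in\mathcal E_k$, we set

$$\chi_{k,P}(\mu,p,\theta):=\frac{2k}{\mu(\mu+k)}\,p(P)P(\theta)-\frac1\mu[P,P](\theta).$$

**Lemma 3.2.** *For $P\in\mathcal E_k$ and $\eta>0$ there are data $D(P,\eta)$, with inputs $0,\eta,\dots,(k-1)\eta$ and outputs linear in $P$, such that*

$$\lim_{\eta\to0}\|\psi_{D(P,\eta)}-\chi_{k,P}\|=0$$

*uniformly for $P$ in bounded sets. Moreover, for $R\in\mathcal E_k$ and $t>0$,*

$$\Big\|\chi_{k,\,t-R/(2t)}-\frac{R(\theta)}{\mu+k}\Big\|=\frac{\|\chi_{k,R}\|}{4t^2}.\tag{3.3}$$

**Proof.** Write $P=\sum_{2j<k}b_j\theta^{2j}$ and let $\Delta_\eta$ be the forward difference with step $\eta$. We define the outputs by requiring, for every function $f$, that

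$$\sum_{i\in\mathbb N_k}y_if((i-1)\eta)=\sum_{2j<k}\frac{b_j}{\kappa_j}\,\eta^{-2j}\Delta_\eta^{2j}f(0).$$

For smooth $f$, the quotient $\eta^{-2j}\Delta_\eta^{2j}f(0)$ is an average of $f^{(2j)}$ over $[0,2j\eta]$. We apply this fact in each of the variables $x,x'$ to $\kappa(\theta(x-x'))$ and to its derivatives in $\theta$. It shows that the triple of $D(P,\eta)$ converges in $C^2(\Theta)$, uniformly for bounded $P$, to

$$\big([P,P],\ P\mathbf 1,\ \mathbf 1\mathbf 1^\top\big),\qquad \mathbf 1=(1,\dots,1)^\top\in\mathbb R^k.$$

For the limiting triple we have $z=p(P)\mathbf 1/(\mu+k)$, and the last term in (3.2) does not depend on $\theta$. Lemma 3.1 gives the first claim.

For the second, we expand $\chi_{k,P}$, which is quadratic in $P$, at $P=t-R/(2t)$. Up to terms independent of $\theta$, the result is

$$-\frac{kR}{\mu(\mu+k)}+\frac R\mu+\frac{\chi_{k,R}}{4t^2}=\frac R{\mu+k}+\frac{\chi_{k,R}}{4t^2}.\qquad■$$

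## 4 Several clusters and paths of single kernels

Formula (3.3) shows that the size of a cluster selects a pole in the variable $\mu$. For fixed $k\in\mathbb N$ and $J\ge0$, we introduce

$$w(\mu):=\frac{\mu(\mu+k)}{2k},\qquad \Pi_J(\mu):=\prod_{i=1}^J(\mu+k+i),\qquad \mathcal R_J:=\Big\{\frac{\mu\,Q(\mu)}{\Pi_J(\mu)}:\ Q\text{ a polynomial},\ \deg Q\le J\Big\}.$$

The spaces $\mathcal R_J$ increase with $J$ and contain the function $\mu$. Functions in $\mathcal R_J$ take arbitrary values at any $J+1$ points of $I$. By partial fractions, the functions $w(\mu)/(\mu+k+i)$, $0\le i\le J$, form a basis of $\mathcal R_J$.

**Lemma 4.1.** *For each $k$, the union of the spaces $\mathcal R_J$ is dense in $C(I)$.*

**Proof.** Suppose that a signed measure $\gamma$ on $I$ annihilates the union. The function $\zeta\mapsto\int w(\mu)(1+\zeta\mu)^{-1}d\gamma(\mu)$ is analytic near the origin and vanishes at $1/(k+i)$ for all large $i$. Its Taylor coefficients therefore vanish. Hence all moments of $w\,d\gamma$ are zero, and $\gamma=0$. ■

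Let $\mathcal F$ be the span of the products $r(\mu)R(\theta)$ with $r\in\mathcal R_J$ and $R\in\mathcal E_k$. Given $n\ge0$, polynomials $\beta_1,\dots,\beta_n\in\mathcal E_k$ and $F\in\mathcal F$, we define

$$S:=\sum_{r\in\mathbb N_n}[\beta_r,\beta_r],\qquad \Psi_F:=\sum_{r\in\mathbb N_n}p(\beta_r)\beta_r(\theta)-\frac{\mu+k}{2k}S(\theta)+F(\mu,\theta).\tag{4.1}$$

The next result approximates $\Psi_F$ by a multiple of a potential while meeting finitely many linear conditions exactly.

**Proposition 4.1.** *Let $F\in\mathcal F$ and $\varepsilon>0$. There are data $D$ of size*

$$m=nk+(J+1)(k+J/2)\tag{4.2}$$

*such that $\|w\psi_D-\Psi_F\|\le\varepsilon$. If $L$ is a linear map with values in $\mathbb R^s$ which is bounded with respect to $\|\cdot\|$ and maps $\mathcal F$ onto $\mathbb R^s$, we may require in addition that $L(w\psi_D-\Psi_F)=0$.*

**Proof.** Write $F=w\sum_{i=0}^JR_i(\theta)/(\mu+k+i)$, where $R_i\in\mathcal E_k$ depends linearly on $F$. We use two groups of clusters from Lemma 3.2. The first consists of $n$ clusters of size $k$, with the polynomials $\beta_r$. The second contains, for each $i=0,\dots,J$, one cluster of size $k+i$ with the polynomial $t-R_i/(2t)$. The total size is (4.2). Choosing first $t$ large and then $\eta$ small, we make the sum of the potentials of the clusters as close as we wish to $\Psi_F/w$.

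With $t$ and $\eta$ fixed, we translate the clusters so that their mutual distances tend to infinity. By Definition 2.1, the entries of $G_{\mathbf x}$ which join different clusters tend to zero in $C^2(\Theta)$. In the limiting triple the components $g_0$ of the clusters are added, the components $g_1$ are concatenated, and $g_2$ is block diagonal. By (3.2), its potential is the sum of the potentials of the clusters. Lemma 3.1 now gives the first claim.

All three limits are uniform for $F$ in bounded sets. So, on such a set, we may use the same inputs for every $F$, with outputs which depend continuously on $F$.

For the second claim, let $H:\mathbb R^s\to\mathcal F$ be a linear right inverse of $L$. Let $B$ be a closed ball about the origin on which $\|Hv\|\le\varepsilon/2$. We choose data $D(v)$, continuous in $v\in B$, such that $e_v:=w\psi_{D(v)}-\Psi_{F+Hv}$ satisfies $\|e_v\|\le\varepsilon/2$ and $Le_v\in B$. By Brouwer's theorem, there is $v\in B$ with $v=-Le_v$. Since $w\psi_{D(v)}-\Psi_F=Hv+e_v$, these data have both properties. ■

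As a first application, we show that the optimal kernel may be a single member of the family, whose scale is an essentially arbitrary function of $\mu$.

**Corollary 4.1.** *Let $\xi:I\to\Theta$ be continuous and $\delta>0$. There are data such that, for every $\mu\in I$, the optimal measure is unique and is a point mass within distance $\delta$ of $\xi(\mu)$.*

**Proof.** We take $n=0$, $k=5$ and $F=\mu\theta^4-2r(\mu)\theta^2$, where $r\in\mathcal R_J$ approximates $\mu\,\xi(\mu)^2$ by Lemma 4.1. Consider $w\psi_D(\mu,p,\cdot)$ as a function of $s=\theta^2\in[a^2,b^2]$. By Proposition 4.1, its first two derivatives can be made arbitrarily close to those of $\mu(s-\xi(\mu)^2)^2$, uniformly in $\mu$ and $p$. It is then strictly convex, with its minimizer as close as we wish to $\xi(\mu)^2$.

By (3.1), every optimal measure is a point mass near $\xi(\mu)$. The average of two optimal measures is optimal, so there is only one. ■

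## 5 Stability of a model problem

We now describe a potential in which the weights of the atoms are controlled separately, and show that their number survives a perturbation. The use of a function with nondegenerate double zeros to localize and count atoms is familiar from sparse spike recovery [4, 8]. We need a version which remains valid when some weights approach zero.

By rescaling the inputs, we may assume from now on that $b-a=1$. We fix $n\ge1$ and define *sites* $\xi_0<\dots<\xi_n$ in $\Theta$ by

$$\xi_r^2=a^2+\frac rn\,(b^2-a^2).$$

Let $\rho(\theta)$ be the distance from $\theta$ to the nearest site. We partition $\Theta$ into *cells*, numbered $0,\dots,n$, by assigning each point to a nearest site.

Hermite interpolation in the variable $\theta^2$ gives even polynomials $\beta_1,\dots,\beta_n$ of degree at most $4n+2$ such that

$$\beta_r(\xi_s)=\delta_{rs},\qquad\beta_r'(\xi_s)=0,\qquad 0\le s\le n.$$

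With $\Lambda:=\max_r\max_\Theta|\beta_r''|$, we have

$$|\beta_r(\theta)-\delta_{rs}|\le\Lambda\rho(\theta)^2\qquad\text{for }\theta\text{ in cell }s.\tag{5.1}$$

We also put $U(\theta):=\prod_{s=0}^n(\theta^2-\xi_s^2)^2$.

For a real number $\sigma$, we write $\sigma^\pm=\max(\pm\sigma,0)$. Given $\sigma_1,\dots,\sigma_n\in[-1,1]$ with $\sum_r\sigma_r^+<1$, we define

$$\sigma_0:=1-\sum_{r\in\mathbb N_n}\sigma_r^+,\qquad \pi:=\sum_{r=0}^n\sigma_r^+\delta_{\xi_r},\qquad \omega:=\min_{0\le r\le n}|\sigma_r|.\tag{5.2}$$

**Lemma 5.1.** *Let $\varepsilon=1/(10n)$. There is $A_0>0$, depending only on $n$ and $\Theta$, with the following property. Suppose that, for some data $D$ and some $\mu$, a positive multiple of $\psi_D(\mu,\cdot,\cdot)$ has the form*

$$\psi(p,\theta)=\sum_{r\in\mathbb N_n}(p(\beta_r)-\sigma_r)\beta_r(\theta)+A\,U(\theta)+e(p,\theta),$$

*where $A\ge A_0$, the $\sigma_r$ are as above, and*

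*(a) $|\partial_\theta e(p,\theta)-\partial_\theta e(q,\theta')|\le\varepsilon\,(d(p,q)+|\theta-\theta'|)$ for all $p,q,\theta,\theta'$;*

*(b) $e(\pi,\cdot)=e_1+e_2$, where $|e_1|\le\rho^2$ and $e_2$ is $\varepsilon\omega$-Lipschitz.*

*Then the optimal measure $p$ at $\mu$ is unique, its support has the same cardinality as that of $\pi$, and $d(p,\pi)\le\omega/4$.*

**Proof.** The zeros of $U$ in $\Theta$ are the sites, and each is exactly double. Hence $U\ge u_0\rho^2$ for some $u_0>0$. We choose $r_0>0$ so small that $4n\Lambda r_0^2\le1$, each interval $B_s:=\Theta\cap[\xi_s-r_0,\xi_s+r_0]$ lies in cell $s$, and $U''\ge u_1$ on these intervals for some $u_1>0$. We then choose $A_0$ so that

$$A_0u_0\ge(1+n\Lambda)^2+2n\Lambda+1+r_0^{-2},\qquad A_0u_1>2n\Lambda+1.\tag{5.3}$$

We divide the argument into three parts.

*The distance to $\pi$.* Let $p$ be optimal and let $\lambda_r$ be its mass in cell $r$. We introduce nonnegative numbers $v,X,Y,Z$ by

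$$v^2=p(\rho^2),\quad X^2=\sum_{r\in\mathbb N_n}(p(\beta_r)-\sigma_r^+)^2,\quad Y=v+\sum_{r\in\mathbb N_n}|\lambda_r-\sigma_r^+|,\quad Z^2=X^2+(1+n\Lambda)^2v^2.$$

Testing against $1$-Lipschitz functions which vanish at $\xi_0$ shows that $d(p,\pi)\le Y$. By (5.1) we have $|p(\beta_r)-\lambda_r|\le\Lambda v^2$. Since $v\le1$, it follows that

$$Y\le\sqrt n\,X+(1+n\Lambda)v\le\sqrt{2n}\,Z.$$

We apply (3.1) with $q=\pi$. Since $\pi(\beta_r)=\sigma_r^+$ and $\pi(U)=0$, we obtain

$$X^2+\sum_{r\in\mathbb N_n}\sigma_r^-p(\beta_r)+A\,p(U)\le-\int e(p,\cdot)\,d(p-\pi)\le\varepsilon Y^2+v^2+\varepsilon\omega Y.$$

The last step uses (b) and the fact that, by (a), the function $e(p,\cdot)-e(\pi,\cdot)$ is $\varepsilon Y$-Lipschitz. On the left we have $p(\beta_r)\ge-\Lambda v^2$ and $p(U)\ge u_0v^2$. Therefore (5.3) gives

$$Z^2\le\varepsilon Y(Y+\omega)\le\tfrac15Z^2+\varepsilon\sqrt{2n}\,\omega Z.$$

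Thus $Z\le\sqrt2\,\omega/(8\sqrt n)$, and so

$$X\le\omega/5,\qquad d(p,\pi)\le Y\le\omega/4.\tag{5.4}$$

If $\omega=0$, then $p=\pi$ and the proof is complete. We assume from now on that $\omega>0$.

*The number of atoms.* For every $s=0,\dots,n$ we have $|\lambda_s-\sigma_s^+|\le Y\le\omega/4$. So $p$ has positive mass in each cell with $\sigma_s>0$.

By (5.4), $|p(\beta_r)-\sigma_r|\le X+\sigma_r^-\le2$. For $\theta$ in cell $s$, we deduce from (5.1), (a), (b) and (5.3) that

$$\psi(p,\theta)-\psi(p,\xi_0)\ge\sigma_s^--X-\varepsilon(Y+\omega)+(Au_0-2n\Lambda-1)\rho(\theta)^2\ge\sigma_s^--\frac\omega2+\frac{\rho(\theta)^2}{r_0^2}.$$

At a point in the support of $p$ the left hand side is not positive. Since $|\sigma_s|\ge\omega$ and $\omega\le1$, such a point lies in an interval $B_s$ with $\sigma_s>0$.

On $B_s$ we have $\partial_\theta^2\psi\ge Au_1-2n\Lambda-\varepsilon>0$, so $B_s$ contains at most one minimizer of $\psi(p,\cdot)$. Hence the support of $p$ consists of exactly one point in each $B_s$ with $\sigma_s>0$.

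*Uniqueness.* Let $p$ and $q$ be optimal. Their average is optimal too, so $p-q=\sum_{s=0}^nd_s\delta_{\theta_s}$ for some points $\theta_s\in B_s$ and numbers $d_s$ with sum zero. Put $M=\sum_{r\in\mathbb N_n}|d_r|$. Then $|d_0|\le M$ and $d(p,q)\le M$. By (5.1),

$$\sum_{r\in\mathbb N_n}|p(\beta_r)-q(\beta_r)|\ge M-2n\Lambda r_0^2M\ge M/2.$$

We add inequality (3.1) to the same inequality with $p$ and $q$ interchanged, and use (a). This gives

$$\frac{M^2}{4n}\le\sum_{r\in\mathbb N_n}(p(\beta_r)-q(\beta_r))^2\le\varepsilon\,d(p,q)^2\le\frac{M^2}{10n}.$$

Hence $M=0$ and $p=q$. ■

## 6 Proof of the main result

We keep the notation of Section 5 and set $k=8n+5$. With this choice, $\mathcal E_k$ contains $U$, each $\beta_r$ and the polynomial $S$ in (4.1). We put $C_S:=\max_\Theta\max(1,|S'|,|S''|)$. When the $\sigma_r$ are functions of $\mu$, we denote the objects in (5.2) by $\sigma_0(\mu)$, $\pi_\mu$ and $\omega(\mu)$.

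Both theorems rest on the following proposition.

**Proposition 6.1.** *Let $\sigma_1,\dots,\sigma_n\in\mathcal R_J$ satisfy $|\sigma_r|\le1$ and $\sum_r\sigma_r^+<1$ on $I$. Suppose that all their zeros in $I$ are simple, and that the set $T$ formed by these zeros and $\mu_0$ has at most $J+1$ points. Suppose also that some polynomial $Q$ of degree at most $J+1$ satisfies $Q(0)=1$ and*

$$C_S|Q(\mu)|\le\frac{\omega(\mu)}{10n},\qquad\mu\in I.\tag{6.1}$$

*Then there are data of size (4.2) such that, for every $\mu\in I$, the optimal measure $p_\mu$ is unique, its support has the same cardinality as that of $\pi_\mu$, and $d(p_\mu,\pi_\mu)\le\omega(\mu)/4$.*

**Proof.** The polynomial $Q$ serves to cancel most of the term containing $S$ in (4.1). Let

$$h(\mu):=\frac{Q(\mu)\,\Pi_J(0)}{2\,\Pi_J(\mu)},$$

so that $|h|\le|Q|/2$ on $I$. The function $(\mu+k)/(2k)-h$ vanishes at the origin, and its product with $\Pi_J$ is a polynomial of degree at most $J+1$. It therefore belongs to $\mathcal R_J$. Consequently,

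$$F:=\Big(\frac{\mu+k}{2k}-h\Big)S-\sum_{r\in\mathbb N_n}\sigma_r\beta_r+A_0\frac{\mu}{\mu_0}U$$

belongs to $\mathcal F$, and

$$\Psi_F=\sum_{r\in\mathbb N_n}(p(\beta_r)-\sigma_r)\beta_r+A_0\frac\mu{\mu_0}U-hS.$$

Let $L$ assign to a function $e$ the numbers

$$e(\tau,\pi_\tau,\xi_r)-e(\tau,\pi_\tau,\xi_0)\quad(1\le r\le n),\qquad\partial_\theta e(\tau,\pi_\tau,\xi_r)\quad(0\le r\le n),$$

for all $\tau\in T$. This map is bounded with respect to $\|\cdot\|$. Its restriction to $\mathcal F$ is onto, by interpolation in $\mathcal R_J$ at the points of $T$ and Hermite interpolation in $\mathcal E_k$ at the sites. For any $\varepsilon'>0$, Proposition 4.1 provides data $D$ of size (4.2) such that $\tilde e:=w\psi_D-\Psi_F$ satisfies

$$\|\tilde e\|\le\varepsilon',\qquad L\tilde e=0.$$

We check that Lemma 5.1 applies at every $\mu\in I$, with $A=A_0\mu/\mu_0$ and $e=\tilde e-hS$, provided that $\varepsilon'$ is small. Recall that $\varepsilon=1/(10n)$. By (6.1), the first two derivatives of $hS$ in $\theta$ are bounded by $\varepsilon\omega(\mu)/2$. So (a) holds if $\varepsilon'\le\varepsilon/2$.

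For (b), let $\tau$ be a point of $T$ nearest to $\mu$ and define

$$e_1:=\tilde e(\tau,\pi_\tau,\cdot)-\tilde e(\tau,\pi_\tau,\xi_0),\qquad e_2:=e(\mu,\pi_\mu,\cdot)-e_1.$$

Since $L\tilde e=0$, the function $e_1$ and its derivative vanish at every site. As $|e_1''|\le\varepsilon'\le1$, we get $|e_1|\le\rho^2$. Furthermore,

$$|e_2'|\le\varepsilon'\big(|\mu-\tau|+d(\pi_\mu,\pi_\tau)\big)+\varepsilon\omega(\mu)/2.$$

The curve $\mu\mapsto\pi_\mu$ is Lipschitz. Also, since $\sigma_0$ is positive on $I$ and the zeros of the other $\sigma_r$ are simple, there is $\gamma>0$ such that $\omega(\mu)\ge\gamma\operatorname{dist}(\mu,T)$ on $I$. Hence a single sufficiently small $\varepsilon'$ ensures that $|e_2'|\le\varepsilon\omega(\mu)$ for all $\mu\in I$. This is (b). ■

**Proof of Theorem 2.1.** The third statement clearly implies the first.

*The first statement implies the second.* The set of pairs $(\mu,p)$ with $\mu\in I$ and $p$ optimal at $\mu$ is compact. So is the set of measures supported on at most $j$ points. Hence $I_j:=\{\mu\in I:N_D(\mu)\le j\}$ is closed, which proves lower semi-continuity. Carathéodory's theorem, applied to the matrices $G_{\mathbf x}(\theta)$, shows that $N_D$ is bounded.

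By (3.1), a point $\mu\in I$ belongs to $I_j$ exactly when there are $j$ points of $\Theta$ and $j$ weights, forming a probability measure $p$, such that

$$\int\psi_D(\mu,p,\cdot)\,dp\le\psi_D(\mu,p,\theta)\qquad\text{for all }\theta\in\Theta.$$

This is a first order formula over the real field with restricted analytic functions. Every subset of $\mathbb R$ defined by such a formula is a finite union of points and intervals [6]. Therefore $N_D$ has finitely many discontinuities.

*The second statement implies the third.* Put $n=V(N)$. The sets $\{N\ge j\}$ with $j\ge2$ are open relative to $I$ and have $n-1$ components in total. We write these components as $I\cap(\alpha_r,\alpha_r')$, $r\in\mathbb N_{n-1}$, with endpoints in $I\cup\{\mu_0/2,2\mu_1\}$. We add the interval $(\alpha_n,\alpha_n')=(2\mu_1,3\mu_1)$, which does not meet $I$.

With $C_0:=(2\mu_1/\mu_0)^2$, we define

$$Q_r(\mu):=\Big(1-\frac\mu{\alpha_r}\Big)\Big(1-\frac\mu{\alpha_r'}\Big),\qquad\sigma_r(\mu):=-\frac{\mu\,Q_r(\mu)}{2nC_0\,\Pi_2(\mu)},\qquad r\in\mathbb N_n.$$

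Each $\sigma_r$ belongs to $\mathcal R_2$, has only simple zeros in $I$, and is positive precisely on the part of $I$ in $(\alpha_r,\alpha_r')$. On $I$ we have $|Q_r|\le C_0$, and so $|\sigma_r|\le1/(2n)$ and $\sigma_0\ge1/2$. It follows that $\omega=\min_{r\in\mathbb N_n}|\sigma_r|$ and that the number of atoms of $\pi_\mu$ is

$$1+\#\{j\ge2:N(\mu)\ge j\}=N(\mu).$$

For an integer $\ell\ge0$, we take

$$J=2n+\ell,\qquad Q(\mu)=\Big(1-\frac\mu{\mu_1}\Big)^{\ell}\prod_{r\in\mathbb N_n}Q_r(\mu).$$

Then $Q(0)=1$, $\deg Q=J$ and $T$ has at most $2n+1\le J+1$ points. For $\mu\in I$ we have

$$|Q(\mu)|\le\Big(1-\frac{\mu_0}{\mu_1}\Big)^\ell C_0^{\,n-1}\min_r|Q_r(\mu)|\le\Big(1-\frac{\mu_0}{\mu_1}\Big)^\ell\,\frac{2nC_0^{\,n}\,\Pi_2(\mu_1)}{\mu_0}\,\omega(\mu).$$

Thus (6.1) holds for some $\ell=O(n+\log C_S)$, where the constant depends only on $I$. Proposition 6.1 now yields the third statement.

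*The size of the data for the Gaussian.* By (4.2), it suffices to prove that $\log C_S=O(n)$, with a constant depending only on $\Theta$.

Let $l_r$ be the Lagrange polynomials for the equally spaced nodes $s_r=\xi_r^2$. The sum of the absolute values of the coefficients of $l_r$ is at most

$$\frac{(1+b^2)^n\,n^n}{(b^2-a^2)^n\,r!\,(n-r)!}\le\Big(\frac{6(1+b^2)}{b^2-a^2}\Big)^n.$$

Moreover, $|l_r'(s_r)|\le n^2/(b^2-a^2)$ and

$$\beta_r(\theta)=\big(1-2l_r'(s_r)(\theta^2-s_r)\big)\,l_r(\theta^2)^2.$$

So the absolute values of the coefficients of $\beta_r$ sum to $\exp(O(n))$. For the Gaussian, $\kappa_j=(-1)^j(2j)!/j!$, whence

$$\Big|\frac{\kappa_{i+j}}{\kappa_i\kappa_j}\Big|=\binom{2i+2j}{2i}\Big/\binom{i+j}{i}\le4^{i+j}.$$

Therefore $S$ has degree at most $8n+4$ and coefficients of size $\exp(O(n))$, and $\log C_S=O(n)$. We conclude that $k$ and $J$ are $O(n)$ and that $m=O(n^2)$. ■

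**Proof of Theorem 2.2.** We choose $n$ so large that the largest gap between consecutive sites and the number $1/(n+1)$ are both less than $\delta/4$. Let $\varphi_0,\dots,\varphi_n$ be the piecewise linear hat functions with knots at the sites. The weights $\lambda_r(\mu):=\nu_\mu(\varphi_r)$ are continuous in $\mu$, and the probability measure $\sum_r\lambda_r(\mu)\delta_{\xi_r}$ is within $\delta/4$ of $\nu_\mu$.

We replace each $\lambda_r$ by $(1-t)\lambda_r+t/(n+1)$ for a small $t>0$, so that all weights are bounded away from zero. By Lemma 4.1, we then approximate $\lambda_1,\dots,\lambda_n$ by functions $\sigma_1,\dots,\sigma_n\in\mathcal R_J$. We do this so closely that $\sigma_0,\dots,\sigma_n$ are all positive on $I$ and $d(\pi_\mu,\nu_\mu)<\delta/2$ for every $\mu\in I$.

Now $T=\{\mu_0\}$, and $\omega$ is bounded below by a positive constant and above by $1/(n+1)$. After increasing $J$, the polynomial $Q=(1-\mu/\mu_1)^J$ satisfies (6.1). The result follows from Proposition 6.1. ■

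## 7 Summary

We have answered the questions in [14] about the evolution of the optimal kernel, for the square loss, the dilates of an admissible profile and a compact interval of positive values of $\mu$. The number of kernels is restricted only by lower semi-continuity and by having finitely many jumps. Up to an arbitrarily small error, the curve of optimal measures is restricted only by continuity. The constructions also apply to the corresponding radial kernels on $\mathbb R^d$, since the inputs may be placed on a line. The outputs may be taken in $[-1,1]$, since scaling $y$ does not change the optimal measures.

Our data are special in that they consist of tight and widely separated clusters, and we have not bounded the precision needed to describe them. It would be interesting to know which paths remain possible when the inputs lie in a fixed bounded interval, or when they are uniformly separated. We have also not treated the limits $\mu\to0$ and $\mu\to\infty$, or profiles of finite smoothness such as $e^{-|u|}$. Finally, the bound of $m+1$ atoms in [14] shows that data of size at least linear in $V(N)$ are needed in the worst case. We do not know whether the quadratic bound in Theorem 2.1 can be reduced to a linear one.
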